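# CURRENT STATUS REGRESSION WITH A DIRICHLET PRIOR: EXACT RATE, LIMIT LAW AND CALIBRATION

Claude

*Autonomous unpublished manuscript*

We study the current status (binary choice) linear regression model with a fixed Dirichlet process prior on the error distribution. The design is assumed bounded and regular, and the true error distribution and the base measure are assumed to have positive Lipschitz densities around the range of the residuals. We prove that the posterior distribution of the slope is asymptotically normal with the efficient covariance matrix. The posterior median is asymptotically normal about the true value, with this matrix multiplied by $(\log n)/3$. The constant does not depend on the prior, the design or the error distribution. Hence the exact contraction rate is $\sqrt{(\log n)/n}$. Equal-tailed credible intervals have limiting coverage zero, and become asymptotically exact confidence intervals when stretched by $\sqrt{(\log n)/3}$.

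Key words: Binary choice, Bernstein–von Mises theorem, Dirichlet process, integrated likelihood, semiparametric model.

AMS 2020 Subject Classification: 62G20, 62F15, 62N01.

## 1. Introduction

Let $Y=\theta^TZ+\varepsilon$, where $Z\in\mathbb R^d$ and $\varepsilon$ has an unknown distribution function $F$. The response is compared once with a threshold $C$, and the data are $n$ independent copies of $X=(\Delta,Z,C)$, where $\Delta=1\{Y\le C\}$. If $\varepsilon$ is independent of $(Z,C)$, the likelihood is
$$\prod_{i=1}^n p_F(\Delta_i\mid C_i-\theta^TZ_i),\qquad p_F(\delta\mid u)=F(u)^\delta(1-F(u))^{1-\delta}.$$

Murphy, Van der Vaart and Wellner [18] asked how well likelihood methods estimate $\theta$ in this model. They proved efficiency when $F$ is forced to be smooth by a penalty. Without the penalty the fitted $F$ is a step function. They then obtained only the rate $n^{-1/3}$, and suggested that the uneven allocation of mass might cause nonstandard behaviour.

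The other classical way to remove $F$ without smoothing is to integrate the likelihood against a Dirichlet process. We determine the asymptotic behaviour of this method. Under the conditions of Section 3, with $\widetilde I$ the efficient information and $\widehat\theta_n$ the posterior median,
$$\theta\mid X_1,\dots,X_n\ \approx\ N\Big(\widehat\theta_n,\frac1n\widetilde I^{-1}\Big),\qquad \widehat\theta_n\ \approx\ N\Big(\theta_0,\frac{\log n}{3n}\widetilde I^{-1}\Big).$$
Thus a procedure that uses only discrete error distributions, and has no bandwidth, comes within a known logarithmic factor of efficiency and can be calibrated without estimating anything further.

The informal explanation is as follows. The score of the integrated likelihood resembles the efficient score, with the error density $f_0$ replaced by the density of the posterior mean of $F$. Draws from the posterior are staircases, and each step costs $\frac13\log n$ in log prior probability. Sampling noise fixes the positions of the steps so sharply that averaging over the posterior does not smooth them out. The mean density therefore consists of spikes, and the local average of its square is $f_0^2$ times the cost of a step.

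## 2. History and Related Work

Cosslett [7, 8] proved consistency of the maximum likelihood estimator and computed the information bound. Efficient estimators based on smoothing are given by Klein and Spady [16] and in [18]; Kuchibhotla and Patra [17] treat splines in single index models. Groeneboom and Hendrickx [13] obtain $\sqrt n$-consistent estimators by inserting the isotonic estimator of $F$ into a score equation. Balabdaoui, Durot and Jankowski [1] prove the rate $n^{-1/3}$ for least squares with a monotone link.

Dirichlet priors were brought to censored linear regression by Christensen and Johnson [6]. Variants were developed for binary regression by Newton, Czado and Chappell [19] and for interval censoring by Hanson and Johnson [14]. The general theory of Ghosal, Ghosh and Van der Vaart [11] gives the contraction rate $(\log n/n)^{1/3}$ in such models, and this is our starting point. We know of no published limit distribution for the slope under a Dirichlet prior in the current status model.

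For right-censored data without covariates the Dirichlet prior satisfies a Bernstein–von Mises theorem; see Kim and Lee [15]. General sufficient conditions in semiparametric models are due to Bickel and Kleijn [2] and Castillo and Rousseau [5]. Known failures include the inconsistency found by Diaconis and Freedman [9] in a location problem, and the biases described in [5] and by Reiss and Schmidt-Hieber [20]. In the present problem the limit has no bias and the posterior has the correct shape and spread. The defect is additional sampling variance in its centre.

We borrow Birkhoff's contraction theorem [3], standard concentration inequalities [4], and a notation for high probability bounds from random matrix theory [10]. Section 6.1 uses the fact, familiar from Stein's method [21], that two equally distributed integer variables that differ by at most one are exchangeable.

## 3. Estimators

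Let $(\theta_0,F_0)$ be the true parameter. Put $U=C-\theta_0^TZ$ and
$$\mu(u)=\mathrm E(Z\mid U=u),\quad \Sigma(u)=\mathrm{Cov}(Z\mid U=u),\quad \widetilde Z=Z-\mu(U),\quad v=F_0(1-F_0).$$
The following conditions are in force throughout.

**(A)** $Z$ is bounded. Given $Z=z$, the variable $U$ has a uniformly bounded density $g(u,z)$, and $\int|g(u,z)-g(u',z)|\,dP^Z(z)\le K|u-u'|$ for all real $u,u'$ and some $K$. The marginal density $g$ of $U$ vanishes outside an interval $[u_-,u_+]$. On this interval $\mu$ is Lipschitz, and $g$ lies between two positive multiples of $\{(u-u_-)(u_+-u)\}^\beta$ for some $\beta\ge1$.

**(B)** $F_0$ has a positive Lipschitz density $f_0$ on a compact interval $D$ that contains $[u_-,u_+]$ in its interior. The efficient information
$$\widetilde I=\int f_0^2\,\Omega\,du,\qquad \Omega=g\Sigma/v,$$
is nonsingular.

**(C)** Under the prior, $\theta$ and $F$ are independent. The slope has a bounded, compactly supported density that is continuous and positive at $\theta_0$. The law $\Pi$ of $F$ is the Dirichlet process with a fixed finite base measure $\alpha$, which has a positive Lipschitz density $a$ on $D$.

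Condition (A) holds, for example, if $(C,Z)$ is uniform on a box and $\theta_0\ne0$. Let $\Pi_n$ be the posterior distribution of $\theta$, and $\widehat\theta_n$ the vector of its marginal medians.

**Theorem 3.1.** *Under (A)–(C), the total variation distance between $\Pi_n$ and $N(\widehat\theta_n,n^{-1}\widetilde I^{-1})$ tends to zero in probability.*

**Theorem 3.2.** *Under (A)–(C),*
$$\sqrt{\frac{3n}{\log n}}\,(\widehat\theta_n-\theta_0)\rightsquigarrow N(0,\widetilde I^{-1}).$$

**Corollary 3.3.** *Assume (A)–(C).*

(i) *For every $K_n\to\infty$, $\Pi_n\big(K_n^{-1}\le\sqrt{n/\log n}\,|\theta-\theta_0|\le K_n\big)\to1$ in probability.*

(ii) *The coverage of the equal-tailed credible interval of level $p\in(0,1)$ for a coordinate of $\theta$ tends to zero. If the interval is stretched about the posterior median by the factor $\sqrt{(\log n)/3}$, its coverage tends to $p$.*

The source of the constant is the following result, which concerns the ordinary current status model.

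**Theorem 3.4.** *Assume (A)–(C), and let $\bar f_n$ be the density of the posterior mean of $F$ given $\theta=\theta_0$. For every Lipschitz function $\phi$ with compact support in $(u_-,u_+)$,*
$$\frac1{\log n}\int\phi\,\bar f_n^{\,2}\,du\ \xrightarrow{P}\ \frac13\int\phi\,f_0^2\,du.$$

Section 4 localizes the problem. Theorems 3.4, 3.1 and 3.2 are then proved in Sections 5, 6 and 7.

We use three standard properties of the Dirichlet process; see [12], Chapter 4. Let $M=\alpha(\mathbb R)$.

* The masses of the sets of a finite partition form a Dirichlet vector. The normalized restrictions to these sets are independent Dirichlet processes, independent of that vector.
* $F$ has a stick-breaking representation, with independent $\mathrm{Beta}(1,M)$ fractions and locations drawn from $\alpha/M$.
* Let $F_u=(1-w)G+w1_{[u,\infty)}$, with independent $G\sim\Pi$ and $w\sim\mathrm{Beta}(1,M)$. Then, for measurable $\Psi\ge0$,
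$$\mathrm E\int\Psi(F,u)\,dF(u)=M^{-1}\int\mathrm E\,\Psi(F_u,u)\,d\alpha(u).\tag{3.1}$$

We also need a small ball bound. Let $\omega$ be a Dirichlet vector of length $k\le n$, whose parameters are at least $1/n$ and sum to at most $M$. For every point $y$ of the simplex,
$$\mathrm P(\|\omega-y\|_1\le1/n)\ge n^{-Kk}.\tag{3.2}$$
To see this, integrate the density over the set where $\omega_i-y_i\in[n^{-3},2n^{-3}]$ for every $i$ except one that maximizes $y_i$.

Finally, let $\xi$ be a function of independent fair signs, and $\xi^{(i)}$ its value after the $i$th sign is reversed. For $p\ge2$ ([4], Chapter 15),
$$\|\xi-\mathrm E\xi\|_p\le K_p\Big\|\Big(\sum_i(\xi-\xi^{(i)})^2\Big)^{1/2}\Big\|_p.\tag{3.3}$$

*Notation.* After an affine change of scale, $[u_-,u_+]=[0,1]$. After shrinking $D$, we have $0<F_0<1$ on $D$. The letters $K$ and $c$ denote positive constants that may change, and $\lesssim,\asymp$ denote comparison up to constants. Put
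$$Q(\delta,u)=\frac{\delta-F_0(u)}{v(u)},\qquad x=F-F_0,$$
so that $p_F/p_{F_0}=1+Qx$. With $\gamma=1/(10(3+\beta))\le1/40$, the scales that occur are
$$b_n=\Big(\frac{\log n}n\Big)^{1/3},\quad r=\Big(\frac{\log n}n\Big)^{10\gamma},\quad \eta=n^{-\gamma},\quad H=n^{-1/2+\gamma/(10d)},\quad H'=n^{-2/5}.$$
Events hold *with overwhelming probability* if their complements have probability $O(n^{-K})$ for every $K$. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if for every $\epsilon>0$ we have $|\xi|\le n^\epsilon\zeta$ with overwhelming probability, uniformly in any parameters. Polynomially many such bounds hold simultaneously. If $\zeta\ge n^{-K}$ is deterministic and each moment of $\xi$ grows at most polynomially, then $\xi\prec\zeta$ is equivalent to $\|\xi\|_p=O(n^\epsilon\zeta)$ for all $p$ and $\epsilon$.

## 4. Localization

For $\mathbf u\in\mathbb R^n$ let
$$L_{\mathbf u}(F)=\prod_ip_F(\Delta_i\mid u_i),\qquad m(\mathbf u)=\int L_{\mathbf u}\,d\Pi,\qquad L_0=L_{\mathbf U}(F_0).$$
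The integrated likelihood of $h=\theta-\theta_0$ is $m(\mathbf U-h^T\mathbf Z)$. We first remove the conditional mean of $Z$ from the residuals. Next we restrict $F$ to a tube around $F_0$, and last we dispose of the ends of the design.

### 4.1. Centring the covariate

Extend $\mu$ to a Lipschitz function supported in the interior of $D$. For small $h$, the map $\psi_h(u)=u-h^T\mu(u)$ is an increasing bijection of $D$ and of $\mathbb R$. This is the least favourable change of variable used in [18]. Define $U^h=\psi_h^{-1}(U-h^TZ)$. Then
$$U^h-U=-h^T\widetilde Z+O(|h|^2).\tag{4.1}$$

**Lemma 4.1.** *Let $j_\delta(t)=\mathrm P(\Delta=\delta,U^h\ge t)-\mathrm P(\Delta=\delta,U\ge t)$. Uniformly in $t\in D$,*
$$j_\delta(t)=O(|h|^2),\qquad \sum_\delta Q(\delta,t)j_\delta(t)=-\tfrac12f_0(t)\,h^T\Omega(t)h+O(|h|^3).$$
*Moreover, $\Omega$ is Lipschitz.*

*Proof.* With $\xi=h^T(z-\mu(t))$,
$$j_\delta(t)=-\int\!\!\int_t^{t+\xi}p_{F_0}(\delta\mid u)\,g(u,z)\,du\,dP^Z(z).$$
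By (A), freezing the integrand at $u=t$ costs $O(|h|^2)$, and $\int\xi\,g(t,z)\,dP^Z=0$. For the second formula use
$$\sum_\delta Q(\delta,t)p_{F_0}(\delta\mid u)=\frac{F_0(u)-F_0(t)}{v(t)}=\frac{f_0(t)}{v(t)}(u-t)+O(|h|^2)$$
and freeze $g$ again. The last claim follows from $g\Sigma(t)=\int(z-\mu(t))(z-\mu(t))^Tg(t,z)\,dP^Z$. □

**Lemma 4.2.** *For some $A_0$, $\Pi_n(|h|>A_0b_n)\to0$ in probability. Also $m(\mathbf U)\ge L_0e^{-Knb_n^2}$ with probability tending to one.*

*Proof.* By (3.2), $\Pi(\sup_D|x|\le b_n)\ge e^{-Knb_n^2}$. For such $F$ and $|h|\le b_n$, the log likelihood ratio of one observation has mean and second moment $O(b_n^2)$. Lemma 8.1 of [11] gives the second claim.

The Hellinger entropy of the model is $O(1/\epsilon)$, as in [18], Section 7.1: this is the entropy of monotone functions, and changing $\theta$ by $\epsilon^2$ moves the density by $O(\epsilon)$. Theorem 2.1 of [11] states that these prior mass and entropy bounds imply posterior concentration on a Hellinger ball of radius $O(b_n)$. It remains to show that
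$$\|F(U-h^TZ)-F_0(U)\|_2\gtrsim|h|$$
for all $F$ and all $h$ in a compact set.

Suppose the ratio of the two sides tends to zero along $(h_k,F_k)$. We may assume that $h_k\to h$ and that $F_k$ converges to a monotone function $F$ at its continuity points. Then $F(U-h^TZ)=F_0(U)$ almost surely. Since $F_0(U)$ has no atoms, $U-h^TZ$ avoids the intervals of constancy of $F$ and is therefore a function of $U$. Thus $h^T\widetilde Ih=0$, so $h=0$ and $F=F_0$ on $(0,1)$. The calculation of Lemma 4.1 now gives
$$\mathrm E\,h_k^T\widetilde Z\{F_k(U-h_k^TZ)-F_k(\psi_{h_k}(U))\}=-\int h_k^Tg\Sigma h_k\,d(F_k\circ\psi_{h_k})+O(|h_k|^3)\le-c|h_k|^2.$$
Because $\mathrm E(\widetilde Z\mid U)=0$, we may replace $F_k(\psi_{h_k}(U))$ by $F_0(U)$. The left side is then $o(|h_k|^2)$ by the Cauchy–Schwarz inequality, a contradiction. □

From now on $|h|\le A_0b_n$.

**Lemma 4.3.** *Let $k=\lceil n^{2/5}\rceil$. There are variables $R_h\ge0$ with $\mathrm E(R_h/L_0)\le e^{-ck}$ and*
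$$e^{-Kk|h|}m(\mathbf U^h)-R_h\le m(\mathbf U-h^T\mathbf Z)\le e^{Kk|h|}m(\mathbf U^h)+R_h.$$

*Proof.* Stop the stick-breaking after $k$ atoms, giving the remainder to the last one, and let $m_k$ be the resulting integrated likelihood. Given the design, $L_{\mathbf u}(F)$ and $L_0$ are probability mass functions of the labels $\Delta_i$. Hence
$$\mathrm E\,|m(\mathbf u)-m_k(\mathbf u)|/L_0\le2n\{M/(M+1)\}^k$$
whenever $\mathbf u$ depends on the design only. Now $m_k(\mathbf U-h^T\mathbf Z)$ equals $m_k(\mathbf U^h)$ computed with the $k$ locations drawn from $(\alpha\circ\psi_h)/M$. This measure has density $1+O(|h|)$ relative to $\alpha/M$. □

### 4.2. A tube

Put $b(u)=\{\log n/(ng(u))\}^{1/3}$. For a constant $c_0\in(0,1]$, choose a grid $c_0r=t_1<\dots<t_N=1-c_0r$ whose spacings satisfy $t_{j+1}-t_j\asymp b_j:=b(t_j)$ and exceed $4\sup|U^h-U|$. (The subscript $n$ on $b$ always refers to the global scale of Section 3.) By (A),
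$$b_n\lesssim b_j\asymp r\{j\wedge(N+1-j)\}^{-\beta/(3+\beta)},\qquad b_j/b_k\lesssim1+|j-k|.\tag{4.2}$$
Set $t_0=-\infty$, $t_{N+1}=\infty$ and $b_0=b_1$. The intervals $I_j=(t_j,t_{j+1}]$ are called *cells*. The tube is
$$T=\{F:\ |x(t_j)|\le Ab_j,\ 1\le j\le N\}.$$
By monotonicity, $|x(u)|\lesssim b(u)\lesssim r$ for $F\in T$ and $u\in[t_1,t_N]$.

**Lemma 4.4.** *For each $c_0$ and all sufficiently large $A$, with probability $1-O(1/n)$,*
$$\int_{T^c}L_{\mathbf U^h}\,d\Pi\le n^{-10}m(\mathbf U^h)\qquad\text{for all }|h|\le A_0b_n.$$

*Proof.* Write $u_i=U_i^h$. As $h$ varies, these points take only polynomially many orderings. Use binomial bounds for the counts, and Hoeffding's inequality for the labels given the design. With the required probability, for all $h$, $j$ and intervals $J\subset I_j$,
$$\#\{u_i\in I_j\}\asymp\frac{\log n}{b_j^2},\qquad\Big|\sum_{u_i\in J}(\Delta_i-F_0(u_i))\Big|\lesssim\frac{\log n}{b_j}.\tag{4.3}$$
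Let $\ell_j(F)$ be the sum of $\log(1+Qx)$ over the observations in $I_j$. Let $e_j=|x(t_j)|/b_j$, with $e_0=e_{N+1}=0$. Summation by parts, (4.3) and $\log(1+Qx)\le Qx-cx^2$ give, for $0<j<N$,
$$\ell_j(F)\le K(1+e_j+e_{j+1})\log n-c\sum_{u_i\in I_j}x(u_i)^2.\tag{4.4}$$

The same bound holds in the two end cells. Let $\mathrm{iso}(\xi)$ be the projection of $\xi\in\mathbb R^k$ on the cone of increasing vectors. If the coordinates of $\xi$ are independent, centred and bounded, the max-min formula and Doob's inequality on dyadic blocks give $\mathrm E\,\mathrm{iso}(\xi)_i^2\lesssim1/i+1/(k+1-i)$. The norm of the projection is convex and 1-Lipschitz, so it has sub-Gaussian upper tails ([4], Theorem 6.10). Take a union over the orderings and their initial segments, and note that $F_0(U_i)-F_0(0)=O(r)$ on $I_0$. With the required probability, the labels in $I_0$ then satisfy $\|\mathrm{iso}(\Delta-F_0(0))\|^2\lesssim\log n$. For $y=(F(u_i)-F_0(0))_{u_i\in I_0}$, the log likelihood ratio of $F$ to the constant $F_0(0)$ is therefore at most $K\sqrt{\log n}\,\|y\|-c\|y\|^2$. With (4.3), this yields (4.4) for $j=0$. The case $j=N$ is symmetric.

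If $x(t_j)>0$, then $x\ge(e_j-K)b_j$ at the observations in $I_j$. If $x(t_j)<0$, then $x\le-(e_j-K)b_j$ at those in $I_{j-1}$. So for $p<q$,
$$\sum_{p\le j<q}\ell_j(F)\le\Big\{K\sum_{p\le j\le q}(1+e_j)-c\sum_{p<j<q}e_j^2\Big\}\log n.\tag{4.5}$$

Let $A'<A$. If $F\notin T$, there are $p<q$ with $e_p,e_q\le A'$ such that all intermediate $e_j$ exceed $A'$ and one exceeds $A$. Fix $p,q$ and condition on $F$ outside $(t_p,t_q)$. Consider the functions that, at each intermediate grid point $t$, are within $1/n$ of the median of $F(t_p)$, $F_0(t)$ and $F(t_q)$. Impose this also at $t=-r$ if $p=0$, and at $t=1+r$ if $q=N+1$. By (3.2), these functions have conditional prior probability at least $n^{-K(q-p)}$. By (4.2), they satisfy $|x|\le Kb_j$ at the data in $I_j$, except in $K(A')$ cells, where $|x|\le K(A')b_j$. By (4.3), their log likelihood ratio is at least $-\{K(q-p)+K(A')\}\log n$.

Compare this with (4.5). If $A'$ is large, the posterior probability of the event attached to $(p,q)$ is at most $n^{K(A')-cA^2}$. Sum over $p,q$ and take $A$ large. □

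### 4.3. The ends of the design

Write $[u]=(u\vee t_1)\wedge t_N$, and define
$$\Phi(\mathbf u)=\log\int_TL_{[\mathbf u]}\,d\Pi.$$

**Lemma 4.5.** *If $c_0$ is small and $A$ is large, there are variables $\Xi_h\ge0$ with $\mathrm E\,\Xi_h\le\eta$ such that, with probability tending to one, for all $|h|\le A_0b_n$,*
$$1-o(1)\le m(\mathbf U^h)e^{-\Phi(\mathbf U^h)}\le1+o(1)+\Xi_h.$$

*Proof.* Apply Lemma 4.4 both with the given $c_0$ and with $c_0=1$. Up to a factor $1+o(1)$, the integral $m(\mathbf U^h)$ can be restricted to those $F\in T$ that satisfy $F(t_1)\le y^*:=F_0(0)+A_1r$ and the corresponding inequality at $t_N$. Here $A_1$ does not depend on $c_0$.

Let $B=\{i:U_i^h\le t_1\}$. On $(-\infty,t_1]$ the process $G=F/F(t_1)$ is independent of the rest of $F$. Integrating it out multiplies $L_{[\mathbf U^h]}$ by $\varrho(F(t_1))$, where
$$\varrho(y)=\mathrm E_G\prod_{i\in B}G(U_i^h)^{\Delta_i}\Big(\frac{1-yG(U_i^h)}{1-y}\Big)^{1-\Delta_i}.$$
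This function is nondecreasing. The event $E=\{G(-r)<1-n^{-2}\}$ has probability $O(r\log n)$, by the beta law of $G(-r)$. Therefore $\varrho\ge1-o(1)$, which gives the lower bound. Writing $L_B$ for the likelihood of the observations in $B$, we also have
$$\varrho(y^*)\le1+O(1/n)+\mathrm E_G\{1_EL_B(y^*G)\}/L_B(y^*).$$

Let $L_{B,0}$ be the true likelihood of these labels. With probability tending to one, $|B|\le Kc_0^{1+\beta}r^{-2}\log n$ for all $h$. The terms of $\log(L_B(y^*)/L_{B,0})$ are $O(r)$ and have conditional means $O(r^2)$. These constants do not depend on $c_0$. By Hoeffding's inequality and a union over the polynomially many sets $B$, a small $c_0$ ensures that $L_B(y^*)\ge n^{-\gamma}L_{B,0}$ for all $h$, with probability tending to one.

The last term in the display is then bounded by $n^\gamma\mathrm E_G\{1_EL_B(y^*G)\}/L_{B,0}$, whose mean given the design is $O(n^\gamma r\log n)=o(\eta)$. The right end gives a similar variable, conditionally independent of this one. Multiply the two bounds. □

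We now fix $c_0$ and a sufficiently large $A$.

## 5. Proof of Theorem 3.4

Let $\langle\cdot\rangle_{\mathbf u}$ denote expectation under the probability measure proportional to $1_TL_{[\mathbf u]}\,d\Pi$. Let $\bar f_{\mathbf u}$ be the density of $\langle F\rangle_{\mathbf u}$ on $(t_1,t_N]$, set to zero elsewhere. The subscript is omitted when $\mathbf u=\mathbf U$.

We first bound $\bar f$. A large deviation calculation then shows that $F$ is close to a regular staircase and that distant parts of it are nearly independent. Finally, an integration by parts expresses $\mathrm E\int\phi\bar f^2$ through the shape of the staircase.

### 5.1. Regularity of the mean density

By (3.1),
$$\bar f_{\mathbf u}(u)=\frac{a(u)}{M}\,e^{-\Phi(\mathbf u)}\,\mathrm E\,(1_TL_{[\mathbf u]})(F_u).\tag{5.1}$$
Moving the atom at $u$ within its cell does not affect membership of $T$. It changes the likelihood only at the observations that it passes. Summation by parts therefore gives, for $u<u'$ in $I_j$,
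$$\Big|\log\frac{\bar f_{\mathbf u}(u')a(u)}{\bar f_{\mathbf u}(u)a(u')}\Big|\lesssim b_j\max_{J\subset[u,u']}\Big|\sum_{u_i\in J}(\Delta_i-F_0(u_i))\Big|+b_j^2\,\#\{u_i\in[u,u']\},\tag{5.2}$$
where $J$ runs over intervals. Also $\int_{I_j}\bar f_{\mathbf u}\lesssim b_j$. In particular,
$$\sup\bar f_{\mathbf u}\lesssim1/s\quad\text{if no interval of length $s\le b_n$ contains more than $1/r$ of the }u_i.\tag{5.3}$$
For a sample from a bounded density, it follows that each moment of $\sup\bar f_{\mathbf u}$ grows at most polynomially. This justifies every passage from $\prec$ to moments below.

For two vectors put $\nu_\delta^{\mathbf u,\mathbf u'}(t)=\sum_{i:\Delta_i=\delta}(1\{u_i\ge t\}-1\{u_i'\ge t\})$. Then
$$\log\frac{L_{[\mathbf u]}(F)}{L_{[\mathbf u']}(F)}=\sum_\delta\int_{(t_1,t_N]}\nu_\delta^{\mathbf u,\mathbf u'}(t)\,d\log p_F(\delta\mid t),\tag{5.4}$$
and $d\log p_F(\delta\mid t)=(Q(\delta,t)+O(r))\,dF(t)$ for $F\in T$.

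Call $\mathbf V$ *admissible* if the triples $(\Delta_i,U_i,V_i)$ are i.i.d., $V$ has a bounded density, $|V-U|\lesssim H'$, and
$$\sup_{\delta,t}|\mathrm P(\Delta=\delta,V\ge t)-\mathrm P(\Delta=\delta,U\ge t)|\lesssim H^2.$$
In that case $\nu_\delta^{\mathbf V,\mathbf U}(t)$ has mean $O(nH^2)$ and variance $O(nH'g(t))$ on $[t_1,t_N]$. Bernstein's inequality on a fine net gives
$$\sup_{t_1\le t\le t_N}b(t)\,|\nu_\delta^{\mathbf V,\mathbf U}(t)|\prec\sqrt{H'/b_n}+rnH^2\lesssim\eta.\tag{5.5}$$

**Lemma 5.1.** *If $\mathbf V$ is admissible, then $\sup\bar f_{\mathbf V}\prec1$. Moreover $\bar f_{\mathbf V}(u)-\bar f_{\mathbf V}(u')\prec\eta$, simultaneously for all $u,u'$ in a common cell with $|u-u'|\lesssim H'$.*

*Proof.* For $\mathbf u=\mathbf U$, Bernstein's inequality bounds the right side of (5.2) by $O_\prec(\sqrt{|u-u'|/b_j}+\eta)$, simultaneously in $u,u'$. By (5.5) the same holds for $\mathbf V$. So $\bar f_{\mathbf V}$ varies by a bounded factor on subintervals of $I_j$ of length $n^{-\epsilon}b_j$. Since its integral over $I_j$ is $O(b_j)$, both claims follow. □

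### 5.2. Windows

On $[\eta,1-\eta]$ we have $g\ge n^{-1/10}$ and $b\le n^{-3/10}$ for large $n$. There define
$$\lambda=\frac{ng}v,\qquad\kappa=\frac13\log(ng),\qquad s=\Big(\frac{12\kappa}{\lambda f_0^2}\Big)^{1/3}\asymp b.$$
These functions vary by a factor $1+o(1)$ over distances of order $b$.

Fix a large number $\Lambda$. Group the cells in $[\eta,1-\eta]$, apart from a bounded number at one end, into *windows* $\mathcal W=(t_p,t_q]$ of length $\tau s(t_p)$, with $\Lambda\le\tau\le2\Lambda$. Within a window, $\lambda,\kappa,s,f_0$ are evaluated at $t_p$, and we rescale:
$$\sigma(t)=\frac{F(t_p+st)-F_0(t_p)}{f_0s},\qquad y(t)=\sigma(t)-t,\qquad0\le t\le\tau.$$
On $T$, $|y|$ is bounded by a constant that does not depend on $\Lambda$.

Call a window *good* if, for both $\delta$ and every interval $J\subset\mathcal W$, the count $\#\{\Delta_i=\delta,U_i\in J\}$ is within $(\log n)^{2/3}/s$ of its mean. The expected number of points in a window is $O(\Lambda s^{-2}\log n)$. By the usual maximal inequalities, a window is good with probability $1-o(1)$, uniformly, for a fixed or a Poisson sample size. On a good window, summation by parts and a Taylor expansion give, uniformly on $T$,
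$$\ell_{\mathcal W}(F):=\sum_{U_i\in\mathcal W}\log\frac{p_F}{p_{F_0}}(\Delta_i\mid U_i)=-6\kappa\int_0^\tau y^2\,dt+o(\kappa).\tag{5.6}$$

For boundary values $y_0=y(0)$ and $y_1=y(\tau)$ allowed by $T$, let $\mathcal K(y_0,y_1)$ be the conditional prior mean of $e^{\ell_{\mathcal W}}$ times the indicator of the tube constraints inside $\mathcal W$. Under $\langle\cdot\rangle$, the density of the values of $F$ at the ends of the windows factorizes. The factor belonging to $\mathcal W$, its *transfer kernel*, is $(F(t_q)-F(t_p))^{\alpha(\mathcal W)-1}\mathcal K(y_0,y_1)$. The *cross-ratios* of a kernel $\mathsf k$ are the numbers $\mathsf k(y_0,y_1)\mathsf k(y_0',y_1')/\{\mathsf k(y_0,y_1')\mathsf k(y_0',y_1)\}$.

**Lemma 5.2.** *There is a constant $K$ such that, for large $\Lambda$ and $n\ge n(\Lambda)$, the following holds on every good window.*

(i) *The cross-ratios of the transfer kernel are at most $n^{K/\Lambda}$.*

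(ii) *We have*
$$\Big\langle\Big|\int_0^\tau y^2dt-\frac\tau{12}\Big|+\int_0^\tau\big(|\sigma(t)-\sigma(t-)-1|+|y(t)+y(t-)|\big)\,d\sigma(t)\Big\rangle\le K\sqrt\Lambda.$$

*Proof.* Give an increasing step function $\sigma$ with $k$ jumps the energy $\mathcal E=6\int y^2dt+k-1$. Let its flat pieces $J_0,\dots,J_k$ have lengths $l_i$, and let $d_i$ be the value of $y$ at the midpoint of $J_i$. Direct integration gives
$$\mathcal E-\tfrac32\tau=\int_{J_0\cup J_k}\big(6y^2-\tfrac32\big)dt+\sum_{0<i<k}\Big\{\tfrac12(l_i-1)^2(l_i+2)+6l_id_i^2\Big\}.\tag{5.7}$$
Define
$$\varphi(z)=\min_{l\ge z^+}\int_0^l\big(6(z-t)^2-\tfrac32\big)dt,\qquad\mathcal E_0=\tfrac32\tau+\varphi(y_0)+\varphi(-y_1).$$
The minimum is attained at $l=(z+\frac12)^+$. Postponing all jumps before time $y_0^+$ to that time does not increase the energy, and similarly at the right end. Hence $\mathcal E\ge\mathcal E_0$.

Conversely, take $l_0=(y_0+\frac12)^+$ and $l_k=(\frac12-y_1)^+$. Fill the rest with equal pieces of length $1+O(1/\Lambda)$ having $d_i=0$. This staircase $\sigma^*$ has energy $\mathcal E_0+O(1/\Lambda)$. On $(0,\tau)$ it satisfies
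$$|y(t)|\le\max\{y_0-t,\ -y_1-(\tau-t),\ 1\}.$$
The rescaled half-width of the tube is constant over the window up to $o(1)$, and exceeds 2 because $A$ is large. So $\sigma^*$ and its small perturbations satisfy the interior constraints.

Given the boundary values, the normalized restriction of $F$ to $\mathcal W$ is a Dirichlet process whose base measure has mass $\alpha(\mathcal W)=e^{-\kappa(1+o(1))}$. Let $k$ be the number of sticks needed to bring the remainder below $1/n$. Then $k-1$ is Poisson with mean $\alpha(\mathcal W)\log n$. Give the remainder to the last atom. This changes $\sigma$ by $O(1/n)$ in variation and defines its energy. By (5.6), for bounded $e$, the event $\{\mathcal E\ge e\}$ contributes at most $e^{-\kappa(e-o(1))}$ to $\mathcal K$.

For a lower bound, let $k$ be the number of jumps of $\sigma^*$. Require the first $k$ fractions and rescaled locations to be within $1/\log n$ of those of $\sigma^*$. The $\mathrm{Beta}(1,\alpha(\mathcal W))$ density is at least $\alpha(\mathcal W)$, and the last fraction is near its target 1 with probability tending to one. So this event has probability at least $\alpha(\mathcal W)^{k-1}(\log n)^{-Kk}$. Consequently
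$$\log\mathcal K(y_0,y_1)=-\kappa\{\mathcal E_0+O(1/\Lambda)+o(1)\}.$$
The term $\mathcal E_0$ cancels from cross-ratios, and the other factor of the transfer kernel varies by a bounded factor. This proves (i).

The same bounds show that $\mathcal E\le\mathcal E_0+1$ with posterior probability $1-o(1)$. Then (5.7) gives $\sum_{0<i<k}\{(l_i-1)^2+l_id_i^2\}\le K$. Thus there are $O(\Lambda)$ pieces, only $O(1)$ of them are shorter than $\frac12$, and $\sum(|l_i-1|+|d_i|)=O(\sqrt\Lambda)$. At the jump between $J_i$ and $J_{i+1}$, the function $y$ passes from $d_i-l_i/2$ to $d_{i+1}+l_{i+1}/2$. Also $\int y^2dt=\sum(l_i^3/12+l_id_i^2)$. Since $y$ is bounded, (ii) follows. □

### 5.3. Locality

Call $[2\eta,1-2\eta]$ the *core*.

**Lemma 5.3.** *Fix $\epsilon\in(0,1/10)$. With overwhelming probability the following holds for all bounded functions $\Psi_j$ of the restriction of $F$ to $[t_j,t_{j+1}]$, $0<j<N$. If $\bar f^\Psi$ is the mean density after $\langle\cdot\rangle$ is reweighted by $\exp\sum\Psi_j$, then for every $u\in I_k$ in the core,*
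$$\big|\log(\bar f^\Psi(u)/\bar f(u))\big|\le2\sum_{|j-k|\le n^\epsilon}\sup_T|\Psi_j|+n^{-1}.$$

*Proof.* Choose $\Lambda$ with $K/\Lambda\le\epsilon$ in Lemma 5.2. For a Poisson sample size the windows are independent, and conditioning the size to equal $n$ multiplies probabilities by $O(\sqrt n)$. So, with overwhelming probability, at least half of any $cn^\epsilon$ consecutive windows are good.

Birkhoff's theorem [3] concerns the distance $\mathrm{osc}\log(w/w')$ between weight functions $w,w'$. A nonnegative kernel does not increase this distance. A positive kernel with cross-ratios at most $R$ has an image of diameter at most $\log R$, and contracts distances by the factor $(\sqrt R-1)/(\sqrt R+1)$.

First include only the terms with $|j-k|>n^\epsilon$. They affect the window containing $I_k$ only through the weights on its two boundary values. These weights have passed through at least $cn^\epsilon$ unchanged good kernels. Hence they are within distance $(1-n^{-\epsilon/2})^{cn^\epsilon-1}\log n\le n^{-2}$ of the original weights. The remaining terms change the log density of the measure by at most twice the sum of their suprema. □

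We record two consequences. First, split (5.4) over the cells and use (5.5) and Lemma 5.1. For admissible $\mathbf V$ this gives
$$\sup_{\rm core}|\bar f_{\mathbf V}-\bar f|\prec\eta.\tag{5.8}$$
Second, with probability $1-O(1/n)$,
$$\sup_{\rm core}|\bar f_n-\bar f|\le n^{-1/2}.\tag{5.9}$$
Indeed, on $[t_1,t_N]$ the true posterior given $\theta=\theta_0$ and $F\in T$ differs from $\langle\cdot\rangle$ only by weights on $F(t_1)$ and $F(t_N)$, so Lemma 5.3 applies. Dropping the condition $F\in T$ changes the posterior mean by at most $n^{-10}$, by Lemma 4.4. By (3.1), the mean densities divided by $a$ are constant between consecutive points of $\{U_i\}\cup\{t_j\}$. These gaps all exceed $n^{-3}$ with probability $1-O(1/n)$, and (5.9) follows.

### 5.4. The integral of the squared density

By (5.9), the next proposition implies Theorem 3.4.

**Proposition 5.4.** *For every Lipschitz function $\phi$ on $[0,1]$, $(\log n)^{-1}\int\phi\bar f^2\to\frac13\int_0^1\phi f_0^2$ in probability.*

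*Proof.* Let $\bar x=\langle x\rangle$. Let $\bar q$ be the density of the measure $\langle(F(t)-F(t-))\,dF(t)\rangle$. It is given by (5.1) with an extra factor $w$ under the expectation, and $\bar q\lesssim b\bar f$. A superscript $(i)$ indicates that observation $i$ is omitted. Put
$$\bar Q_i=\frac{2\Delta_i-1}{\langle p_F(\Delta_i\mid U_i)\rangle^{(i)}}.$$
When $u$ increases through $U_i\in(t_1,t_N)$, the factor $p_{F_u}(\Delta_i\mid U_i)$ in (5.1) changes by $-(2\Delta_i-1)w$. This and Bayes' formula give the exact identities
$$\bar f(U_i+)-\bar f(U_i-)=-\bar Q_i\,\bar q^{(i)}(U_i),\qquad\bar x(U_i)=\bar x^{(i)}(U_i)+\bar Q_i\,\mathrm{Var}^{(i)}F(U_i).\tag{5.10}$$

Integrate $\int\phi\bar f(\bar f-f_0)\,du=\int(\phi a)(\bar f/a)\,d\bar x$ by parts on $(t_1,t_N)$, recalling that $\bar f/a$ is a step function. The boundary terms and the term containing $(\phi a)'$ are $O_\prec(r)$. The jumps at the grid points contribute at most $K\sum b_j|\bar f(t_j+)-\bar f(t_j-)|$. This has expectation $o(1)$. Outside the core that follows from Lemma 5.1. Inside it follows from Lemma 5.1 and (5.9), because $\bar f_n$ is almost surely continuous at the $t_j$. Hence, by (5.10),
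$$\mathrm E\int\phi\bar f^2=\mathrm E\sum_{t_1<U_i<t_N}\phi(U_i)\,\bar q^{(i)}(U_i)\big\{\bar Q_i\bar x^{(i)}(U_i)+\bar Q_i^2\,\mathrm{Var}^{(i)}F(U_i)\big\}+O(1).$$
Given $U_i$ and the other observations, $\bar Q_i$ has mean $-(1+O(r))\bar x^{(i)}/v$ and second moment $(1+O(r))/v$. Since $\lambda b^3\lesssim\log n$, we obtain
$$\mathrm E\int\phi\bar f^2=\mathrm E\int_{t_1}^{t_N}\phi\,\lambda\,\big(\langle x^2\rangle-2\bar x^2\big)\,\bar q\,du+O(1).\tag{5.11}$$
The right side is computed from $n-1$ observations, which does not affect Section 5.2.

The integrand in (5.11) is $O(\bar f\log n)$, so each cell contributes at most a multiple of its length times $\log n$. The bad windows and the cells outside all windows therefore contribute $o(\log n)$ in expectation. A good window contributes
$$12\,\kappa f_0^2s\,\phi(t_p)\Big\{\int_0^\tau\big(\langle y^2\rangle-2\bar y^2\big)\,d\bar\sigma+O(\sqrt\Lambda)\Big\}+o(s\log n),\tag{5.12}$$
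where $\bar y=\langle y\rangle$ and $\bar\sigma=\langle\sigma\rangle$. Here we used $\lambda(f_0s)^4=12\kappa f_0^2s$, and replaced the rescaled jump sizes by 1 using Lemma 5.2(ii).

The integral in (5.12) can be evaluated without knowing where the jumps are. We have
$$d\bar\sigma=d\bar y+dt,\qquad d(y^2)=(y(t)+y(t-))\,d\sigma-2y\,dt.$$
Therefore $\int\bar y^2d\bar\sigma=\int\bar y^2dt+O(1)$, and
$$\int\langle y^2\rangle\,d\bar\sigma=\int\langle y^2\rangle\,dt+2\int\bar y^2dt-\int\bar y\,\big\langle(y(t)+y(t-))\,d\sigma\big\rangle+O(1).$$
The terms $\int\bar y^2dt$ cancel in (5.12), and by Lemma 5.2(ii) the integral equals $\tau/12+O(\sqrt\Lambda)$. So a good window contributes
$$\kappa f_0^2\phi(t_p)|\mathcal W|+O(\Lambda^{-1/2}|\mathcal W|\log n).$$
Sum over the windows, and note that $\kappa=\frac13\log n+\frac13\log g$ with $\log g$ integrable. Letting $n\to\infty$ and then $\Lambda\to\infty$ proves convergence of the mean.

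The integral of $\bar f^2$ outside the core is $O_\prec(\eta)$. Let $\Gamma=\int_{\rm core}\phi\bar f^2$. Omitting an observation reweights the posterior by a single term $\Psi_j=O(b_j)$. By Lemma 5.3, up to the error $1/n$, this changes $\log\bar f$ in the core by $O(n^{-3/10})$ on a set of length $O(n^{\epsilon-3/10})$. So $\Gamma-\Gamma^{(i)}\prec n^{-3/5}$. The Efron–Stein inequality gives $\mathrm{Var}\,\Gamma\le\sum_i\mathrm E(\Gamma-\Gamma^{(i)})^2\to0$. □

## 6. Proof of Theorem 3.1

The likelihood of an individual $F$ is discontinuous in $\theta$ and cannot be expanded. Instead we pass from $\mathbf U$ to $\mathbf U^h$ through an intermediate sample $\mathbf W$ that has the same joint law with the labels as $\mathbf U$. The first stage produces the linear term of an expansion, and the second the quadratic term.

Partition the line into *boxes* of length $\asymp H'$, each contained in a cell. Using independent uniform variables, draw $U_i^*$ from the law of $U$ given that $\Delta=\Delta_i$ and that $U$ lies in the box of $U_i$. Then $\mathbf U^*$ is admissible. Let $\mathcal A$ be the $\sigma$-field generated by all $(\Delta_i,U_i^*)$. Put $\chi_i=Q(\Delta_i,U_i^*)\bar f_{\mathbf U^*}(U_i^*)$ if the box of $U_i$ is contained in the core, and $\chi_i=0$ otherwise. These coefficients are $\mathcal A$-measurable and $O_\prec(1)$. Define
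$$S_n=-\sum_i\chi_i\widetilde Z_i.$$

**Proposition 6.1.** *With probability tending to one,*
$$\sup_{|h|\le H}\big|\Phi(\mathbf U^h)-\Phi(\mathbf U)-h^TS_n+\tfrac12nh^T\widetilde Ih\big|\le n^{-\gamma/2},$$
*and $\Phi(\mathbf U^h)-\Phi(\mathbf U)\le-cn|h|^2$ for all $H<|h|\le A_0b_n$.*

The proof occupies the next three subsections. Until its last paragraph, $h$ is fixed.

### 6.1. Three exchangeable steps

Let $W$ be the increasing quantile transform of $U^h$, computed conditionally on $\Delta$, for which $(\Delta,W)$ has the law of $(\Delta,U)$. Then $|W-U^h|\le\sup|U^h-U|\lesssim|h|$. Given $\Delta$, the events $\{U^h\ge t\}$ and $\{W\ge t\}$ are nested. So, by Lemma 4.1,
$$\mathrm P\big(1\{U^h\ge t\}\ne1\{W\ge t\}\big)\lesssim|h|^2,\qquad\mathrm E(W-U^h)^2\lesssim|h|^3.\tag{6.1}$$

Take $\rho\asymp|h|\vee H$ with $|W-U|<\rho$, and divide the line into consecutively numbered intervals of length $\rho$. Let $J$ and $J'$ be the numbers of those containing $U$ and $W$. Given $\Delta$, they have the same law, and $|J-J'|\le1$. Equality of $\mathrm P(J\le k\mid\Delta)$ and $\mathrm P(J'\le k\mid\Delta)$ says that the transitions $k\to k+1$ and $k+1\to k$ are equally likely. Thus $(J,J')$ is exchangeable given $\Delta$.

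Draw $V^1$ and $V^2$ independently from the law of $U$ given $\Delta$, restricted to the intervals $J$ and $J'$ respectively. In the chain
$$U=V^0,\quad V^1,\quad V^2,\quad V^3=W,$$
every consecutive pair is exchangeable given $\Delta$, and $|V^k-U|\le2\rho$.

Fix one such pair $(\mathbf V,\mathbf V')$. Given the labels and the unordered pairs $\{V_i,V_i'\}$, the orders within the pairs are independent fair signs. The difference $\Phi(\mathbf V')-\Phi(\mathbf V)$ is an odd function of these signs, so it has conditional mean zero.

Since $e^{\Phi(\mathbf u)}=e^{\Phi^{(i)}(\mathbf u)}\langle p_F(\Delta_i\mid[u_i])\rangle^{(i)}_{\mathbf u}$ and $\bar f^{(i)}_{\mathbf u}=(1+O(r))\bar f_{\mathbf u}$, moving the single point $u_i$ to $u'$ changes $\Phi(\mathbf u)$ by
$$\int_{u_i}^{u'}\big(Q(\Delta_i,t)+O(r)\big)\bar f_{\mathbf u}(t)\,dt.\tag{6.2}$$
Every sample in the chain has the same joint law with the labels as $\mathbf U$, so its mean density is $O_\prec(1)$. Reversing one sign therefore changes the difference by $O_\prec(\rho)$. Applying (3.3) to the three steps gives
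$$\Phi(\mathbf W)-\Phi(\mathbf U)\prec\sqrt n\,(|h|\vee H).\tag{6.3}$$

### 6.2. The linear term

Let $|h|\le H$, so that all samples in the chain are admissible. For the step $(\mathbf V,\mathbf V')$, call $i$ *inner* if $V_i$ and $V_i'$ lie in one box contained in the core, both at distance more than $2\rho$ from its ends. Call $i$ *outer* otherwise. This depends only on the unordered pair. An index is outer with probability $O(H/H'+\eta^{1+\beta})=O(\eta^2)$.

Let $\mathbf V''$ equal $\mathbf V'$ at the outer indices and $\mathbf V$ at the inner ones. By exchangeability it is admissible. Given the inner signs, $\Phi(\mathbf V'')-\Phi(\mathbf V)$ is an odd function of $O_\prec(n\eta^2)$ outer signs. By (3.3) and (6.2), it is $O_\prec(\sqrt n\,\eta H)$.

For an inner index, the unordered pair determines the box of $U_i$. Hence the inner signs remain independent and fair given $\mathcal A$, the unordered pairs and the outer signs. The variable
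$$\Phi(\mathbf V')-\Phi(\mathbf V'')-\sum_{i\ \rm inner}\chi_i(V_i'-V_i)$$
is an odd function of them. By Lemma 5.1 and (5.8), on the box of an inner index the integrand in (6.2) equals $\chi_i+O_\prec(\eta)$, for both $\mathbf V'$ and $\mathbf V''$. Reversing one inner sign thus changes the displayed variable by $O_\prec(\eta H)$. By (3.3), it too is $O_\prec(\sqrt n\,\eta H)$.

Let $D_i$ be the sum of the displacements of point $i$ over those of the three steps at which it is inner. We have shown that
$$\Phi(\mathbf W)-\Phi(\mathbf U)=\sum_i\chi_iD_i+O_\prec(\sqrt n\,\eta H),\qquad\mathrm E(D_i\mid\mathcal A)=0.$$
Since $\Delta$ and $Z$ are independent given $U$, also $\mathrm E(\widetilde Z_i\mid\mathcal A)=0$. So, given $\mathcal A$, the variables $D_i+h^T\widetilde Z_i$ are independent, centred and $O(H)$. Except with probability $O(\eta^2)$ we have $D_i=W_i-U_i$. By (4.1) and (6.1), their unconditional second moments are therefore $O(\eta^2H^2)$, and their sum of squares is $O_\prec(n\eta^2H^2)$. The Marcinkiewicz–Zygmund inequality, applied given $\mathcal A$, yields
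$$\Phi(\mathbf W)-\Phi(\mathbf U)=h^TS_n+O_\prec(\sqrt n\,\eta H).\tag{6.4}$$

### 6.3. The quadratic term

Write $\nu_\delta^{\mathbf U^h,\mathbf W}=nj_\delta+\zeta_\delta$, so that $\zeta_\delta$ is centred. By (6.1) and Bernstein's inequality, $\sup_t|\zeta_\delta(t)|\prec1+\sqrt n|h|$. Let $\Psi(F)$ be the log ratio (5.4) for the pair $(\mathbf U^h,\mathbf W)$. Apply Lemma 4.1, and integrate the Lipschitz function $f_0\Omega$ by parts against $d(F-F_0)$. Uniformly on $T$,
$$\Psi(F)=-\tfrac12nh^T\widetilde Ih+O(rn|h|^2)+\sum_\delta\int_{(t_1,t_N]}\zeta_\delta(t)\big(Q(\delta,t)+O(r)\big)\,dF(t).\tag{6.5}$$
Now $\Phi(\mathbf U^h)-\Phi(\mathbf W)=\log\langle e^\Psi\rangle_{\mathbf W}$. For $|h|>H$, relations (6.3) and (6.5) give the second bound of Proposition 6.1 with overwhelming probability.

For $|h|\le H$ use Jensen's inequality in both directions:
$$\langle\Psi\rangle_{\mathbf W}\le\Phi(\mathbf U^h)-\Phi(\mathbf W)\le\langle\Psi\rangle_{\mathbf U^h}.$$
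We must bound $\int\zeta_\delta(Q+O(r))\bar f_{\mathbf V}\,dt$ for the admissible samples $\mathbf V=\mathbf W$ and $\mathbf V=\mathbf U^h$. By Lemma 5.1, the factor multiplying $\zeta_\delta$ may be replaced on each box by a constant of size $O_\prec(1)$, at total cost $O_\prec(\sqrt n\,\eta H)$.

The integral of $\zeta_\delta$ over a box is a sum of independent centred terms. They are $O(H)$, and by (6.1) have variance $O(H^3H')$. So the integral is $O_\prec(H+\sqrt{nH^3H'})$. Summing over the $O(1/H')$ boxes gives
$$O_\prec\big(H/H'+\sqrt n\,H\sqrt{H/H'}\big)=O_\prec(\sqrt n\,\eta H).$$
Since $rnH^2\le\sqrt n\,\eta H\le n^{-9\gamma/10}$, this and (6.4) give the first bound of the proposition with overwhelming probability.

Both bounds now hold simultaneously on an $n^{-10}$-net of values of $h$. With overwhelming probability, for no $h$ in the net does an interval of length $2n^{-2}$ contain more than $1/r$ of the $U_i^h$. Move the points one at a time from a net value to a nearby $h$. By (5.3) and (6.2), $\Phi$ changes by $O(n^{-7})$. This proves Proposition 6.1. □

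### 6.4. Conclusion

Put $\widehat h=n^{-1}\widetilde I^{-1}S_n$. Hoeffding's inequality given $\mathcal A$ shows that $S_n\prec\sqrt n$, so $\widehat h=o_P(H)$. Let
$$\mathcal G(h)=\exp\big\{\Phi(\mathbf U)+h^TS_n-\tfrac12nh^T\widetilde Ih\big\},\qquad\mathcal Z=\int_{\mathbb R^d}\mathcal G(h)\,dh.$$
Then $\mathcal G/\mathcal Z$ is the $N(\widehat h,n^{-1}\widetilde I^{-1})$ density. It is $O(n^{d/2})$ and has mass $o_P(1)$ outside $\{|h|\le H\}$. Also $\mathcal Z\gtrsim n^{-d/2}e^{\Phi(\mathbf U)}$.

Combine Lemmas 4.3 and 4.5 with Proposition 6.1. With probability tending to one,
$$|m(\mathbf U-h^T\mathbf Z)-\mathcal G(h)|\le(o(1)+2\Xi_h)\,\mathcal G(h)+R_h,\qquad|h|\le H,$$
$$m(\mathbf U-h^T\mathbf Z)\le(2+\Xi_h)\,e^{\Phi(\mathbf U)-cnH^2}+R_h,\qquad H<|h|\le A_0b_n.$$
By Fubini's theorem and Markov's inequality,
$$\int_{|h|\le H}\Xi_h\,\mathcal G\,dh=O_P(n^{d/2}H^d\eta)\,\mathcal Z=o_P(\mathcal Z).$$
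The first term of the bound for $|h|>H$ also integrates to $o_P(\mathcal Z)$, since $nH^2$ is a positive power of $n$. Finally, $\int R_h\,dh=O_P(L_0e^{-cn^{2/5}})$. This is $o_P(\mathcal Z)$, because Lemmas 4.2 and 4.5 give $e^{\Phi(\mathbf U)}\ge L_0e^{-Knb_n^2}$ with probability tending to one.

The region $|h|>A_0b_n$ has negligible posterior mass by Lemma 4.2, and the prior density is continuous and positive at $\theta_0$. Hence the total variation distance between $\Pi_n$ and $N(\theta_0+\widehat h,n^{-1}\widetilde I^{-1})$ tends to zero in probability. In particular,
$$\widehat\theta_n=\theta_0+n^{-1}\widetilde I^{-1}S_n+o_P(n^{-1/2}),\tag{6.6}$$
and Theorem 3.1 follows. □

## 7. Proof of Theorem 3.2 and Corollary 3.3

Condition on all $(\Delta_i,U_i,U_i^*)$. The $\widetilde Z_i$ are then independent, centred and bounded, and $S_n$ has covariance matrix $\sum\chi_i^2\Sigma(U_i)$. We evaluate this matrix by Proposition 5.4 and apply the central limit theorem.

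Let $B$ be a box in the core, with midpoint $u_B$. For $U_i\in B$, Lemma 5.1 and (5.8) give
$$\chi_i^2=Q(\Delta_i,U_i)^2\,\bar f(u_B)^2+O_\prec(\eta).$$
Since $\mathrm E(Q(\Delta,U)^2\mid U)=1/v(U)$, Bernstein's inequality gives
$$\frac1n\sum_{U_i\in B}Q(\Delta_i,U_i)^2\,\Sigma(U_i)=\int_B\Omega\,du+O_\prec\big(\sqrt{H'/n}\big).$$
Sum over the boxes and use Lemma 5.1 again. Then apply Proposition 5.4 to the entries of $\Omega$:
$$\frac1n\sum_i\chi_i^2\Sigma(U_i)=\int\bar f^2\,\Omega\,du+O_\prec(\eta)=\Big(\frac13\widetilde I+o_P(1)\Big)\log n.$$
Lindeberg's condition holds because $\max|\chi_i|\prec1$. Therefore $\sqrt{3/(n\log n)}\,S_n\rightsquigarrow N(0,\widetilde I)$, and (6.6) proves Theorem 3.2.

By Theorem 3.1, the posterior of $\sqrt{n/\log n}\,(\theta-\theta_0)$ concentrates within $o_P(1)$ of $\sqrt{n/\log n}\,(\widehat\theta_n-\theta_0)$. The latter has a nondegenerate normal limit, which gives Corollary 3.3(i).

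Let $z_p$ be the standard normal $(1+p)/2$-quantile. By Theorem 3.1, the credible interval for the $k$th coordinate has endpoints
$$\widehat\theta_{n,k}\pm(1+o_P(1))\,z_p\sqrt{(\widetilde I^{-1})_{kk}/n}.$$
Both assertions of Corollary 3.3(ii) now follow from Theorem 3.2. □
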